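# The best compound Poisson approximation of the triangle count in a sparse random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be the number of triangles in a stochastic block model on $n$ vertices with simple edges, in which all edge probabilities are of order $1/n$. The compound Poisson approximation of Coulson, Gaunt and Reinert has total variation error $O(1/n)$ in this setting. We determine how far this can be improved when the compound Poisson law is chosen freely. No such law has error below $n^{-(1/2+o(1))n^2}$, and this bound is attained in the one-class model $\mathscr G(n,c/n)$ for every fixed $c>0$. The reason is that in this model, for fixed $\varepsilon>0$ and large $n$, the coefficient of $z^k$ in $\log\mathbb Ez^W$ is positive for all $1\le k\le(1-\varepsilon)\binom n3$. We also give a two-class model in which every compound Poisson law has error at least $n^{-2-o(1)}$.

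**AMS 2020 Subject Classification:** Primary 05C80, 60E07, 60F10, 62E17

## 1 Introduction

Counts of small subgraphs are standard summary statistics for networks, and deciding whether an observed count is unusual requires an approximation to its distribution. The Stein–Chen method provides such approximations with explicit errors. See [1] for Poisson approximation in the Erdős–Rényi graph $\mathscr G(n,p)$, [14] for compound Poisson approximation in the same model, and [5] for stochastic block models. Coulson, Gaunt and Reinert [6] extended compound Poisson approximation to block models with multiple edges. For the number $W$ of triangles in a model with simple edges and edge probabilities of order $1/n$, their Theorem 3.1 gives a total variation error of $O(1/n)$.

Such bounds concern a law determined by a particular choice of clumps. To see how far they can be improved, we study
$$\Delta_n=\inf_{\boldsymbol\lambda}d_{TV}(\mathcal L(W),CP(\boldsymbol\lambda)).$$
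Here $CP(\boldsymbol\lambda)$ has generating function $\exp\{\sum_{k\ge1}\lambda_k(z^k-1)\}$, where the $\lambda_k$ are non-negative and summable. Larger clumps should give a better power of $n$. One might expect the improvement to stop there, because overlapping clumps exclude each other and a compound Poisson law cannot reproduce negative dependence.

For triangles in $\mathscr G(n,c/n)$, with $c>0$ fixed, this does not happen. We prove that
$$\Delta_n=\exp\{-(\tfrac12+o(1))\,n^2\log n\}\tag{1.1}$$
(Theorem 6.1). On the logarithmic scale, this is the probability that the graph is complete. The lower bound is short, and holds for all block models with simple edges whose edge probabilities are all of order $1/n$.

The upper bound rests on an exact statement. For fixed $\varepsilon>0$ and large $n$, the coefficient of $z^k$ in $\log\mathbb Ez^W$ is positive for every $1\le k\le(1-\varepsilon)\binom n3$ (Theorem 5.1). Thus, on almost all of its range, the law of $W$ is exactly proportional to a compound Poisson law. The upper bound does not extend to all block models: Theorem 6.5 gives a two-class model with $\Delta_n\ge n^{-2-o(1)}$. We do not treat subgraphs other than the triangle.

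We know of no earlier upper bound on $\Delta_n$ for triangles that is smaller than every power of $n$; see [2] for a survey of compound Poisson approximation. The closest work is of two kinds.

- Expansions of $\log\mathbb P(W=0)$ over clusters of overlapping copies are given in [13, 15], and Lintott, Perkins and Yap [12] obtain asymptotics for $\mathbb P(W=k)$ in the lower tail.
- For $p=c/n$, the logarithmic upper tail and the appearance of a near-clique were established by Chakraborty, van der Hofstad and den Hollander [3] and by Ganguly, Hiesmayr and Nam [8]. Lemma 4.1 is a version of their results, with the uniformity that we need. Its proof uses pruning, as in [8, 9], and stability for the Kruskal–Katona bound, as in [11].

Positivity requires comparisons between neighbouring point probabilities, which logarithmic tail estimates do not give. We also use Dobrushin's inductive argument for polymer models [7]. The use of weighted convolution algebras to isolate one large jump goes back to [4].

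Section 2 contains notation and three tools. Section 3 proves positivity for $k\le n^{0.09}$. Section 4 describes the graph given a large triangle count, and Section 5 uses this description for the remaining $k$. Section 6 contains the proof of (1.1) and the two-class example.

## 2 The setup

### 2.1 Notation

Fix $c>0$ and $\varepsilon\in(0,1)$. Until Section 6, the random graph is $\mathscr G=\mathscr G(n,p)$ with $p=c/n$. Put
$$L=\log n,\qquad N=\binom n3,\qquad\rho=\frac p{1-p},\qquad\psi(k)=\tfrac12(6k)^{2/3}.$$
We always assume that $n$ is sufficiently large. Constants $C$ and implied constants may depend on fixed parameters, and all estimates are uniform in $k$.

Let $w_k=\mathbb P(W=k)$ and $\Phi(z)=\mathbb Ez^W$. Define $\lambda_k$ and $q_j$ by
$$\log\Phi(z)=\log w_0+\sum_{k\ge1}\lambda_kz^k,\qquad\frac1{\Phi(z)}=\sum_{j\ge0}q_jz^j.$$
The law of $W$ converges to $Po(\nu)$, where $\nu=c^3/6$ [1, Theorem 5.B]. Hence $\Phi(z)\to\mathrm e^{\nu(z-1)}$ uniformly on $|z|\le1$. In particular, $w_0$ is bounded away from zero.

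Graphs are subgraphs of $K_n$, identified with their edge sets, and $\mathbb P(G)$ means $\mathbb P(\mathscr G=G)$. We write $V(H)$ for the set of non-isolated vertices of $H$, and $v(H)$, $e(H)$ and $t(H)$ for the numbers of such vertices, of edges and of triangles. If the degrees are $d_x$, then
$$6t(H)\le\sum_x\min\{d_x^2,2e(H)\}\le(2e(H))^{3/2},\tag{2.1}$$
so that $e(H)\ge\psi(t(H))$.

A graph is *covered* if each edge lies in a triangle, and $G^\circ$ denotes the union of the triangles of $G$. A *cluster* is a non-empty covered graph whose triangles are connected under the relation of sharing an edge. Every graph splits into edge-disjoint *pieces*: its maximal clusters, and its edges that lie in no triangle.

An *end edge* of a cluster is an edge such that the triangles remain connected through the other edges. Every cluster has one. Indeed, cover its edges by a sequence of triangles, each after the first sharing an edge with an earlier one and containing a new edge. A new edge of the last triangle is an end edge.

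### 2.2 Counting covered graphs

**Lemma 2.1.** *(a) For $h\le n^{0.1}$, at most $n^{0.9h}$ connected covered graphs with $h$ edges contain a given vertex.*

*(b) For every $R>0$ there is $h_0$ such that, for $h\ge h_0$, at most $(n/R)^h$ covered graphs have $h$ edges.*

*Proof.* (a) Build the graph from the given vertex by adding triangles that meet the vertices already present. One new vertex brings at least two new edges, and two new vertices bring three. Hence $v(H)-1\le2h/3$, and the number of graphs is at most $hn^{2h/3}h^{2h}\le n^{0.9h}$.

(b) Select a maximal family of $r_3$ edge-disjoint triangles. Then select a maximal family of $r_2$ disjoint pairs of further edges, each pair forming a triangle with an edge of the first family. This selects $r=3r_3+2r_2$ edges on at most $r$ vertices. By maximality, every remaining edge forms a triangle with two selected edges.

Since $\binom Aa\le\mathrm e^h(A/h)^a$ and $h\le n^2$, the number of graphs with given $r_2$ and $r_3$ is at most
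$$\binom{n^3}{r_3}\binom{hn}{r_2}\binom{rn}{h-r}\le(\mathrm e^3n)^h\,h^{-r/4}(r/h)^{h-r}.$$
For $0<\beta\le1/2$, distinguishing $r\ge\beta h$ from $r<\beta h$ bounds this by $(\mathrm e^3n\max\{h^{-\beta/4},\beta^{1/2}\})^h$. There are at most $h^2$ choices of $(r_2,r_3)$. Take $\beta$ small and then $h_0$ large. ∎

Part (b) and (2.1) give
$$\mathbb P(e(\mathscr G^\circ)\ge h)\le C\mathrm e^{-h},\qquad\mathbb P(W\ge j)\le C\mathrm e^{-\psi(j)}.\tag{2.2}$$

### 2.3 Comparing generating functions

For $\Gamma\subseteq K_n$, let $\Phi_\Gamma(z)=\mathbb Ez^{t(\mathscr G\cap\Gamma)}$. Inclusion–exclusion gives
$$\Phi_\Gamma(z)=\sum_{H\subseteq\Gamma}p^{e(H)}\mu_H(z),\qquad\mu_H(z)=\sum_{H'\subseteq H}(-1)^{e(H)-e(H')}z^{t(H')}.$$
The polynomial $\mu_H$ vanishes unless $H$ is covered, and it is multiplicative over connected components. We write $\Gamma-x$ for $\Gamma$ with the edges at $x$ deleted.

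**Lemma 2.2.** *Let $z$ belong to a commutative Banach algebra with $\|1\|=1$, and let $p$ be any scalar. Suppose that, for every vertex $x$,*
$$\sum_{H\ni x}(2|p|)^{e(H)}\|\mu_H(z)\|\le\eta\le\tfrac12,\tag{2.3}$$
*where the sum is over connected covered graphs. Then every $\Phi_\Gamma(z)$ is invertible, and $\|\Phi_\Gamma/\Phi_{\Gamma-x}-1\|\le\eta$ for every $x$.*

*Proof.* Use induction on $e(\Gamma)$; we may assume that $x\in V(\Gamma)$. Splitting off the component containing $x$ gives
$$\Phi_\Gamma=\Phi_{\Gamma-x}+\sum_{x\in H\subseteq\Gamma}p^{e(H)}\mu_H\Phi_{\Gamma-V(H)}.$$
Deleting vertices one at a time, the induction hypothesis gives $\|\Phi_{\Gamma-V(H)}/\Phi_{\Gamma-x}\|\le2^{v(H)}\le2^{e(H)}$. Now apply (2.3). ∎

### 2.4 Adding a prescribed number of triangles

A vertex set $U$ is *dense* in $G$ if the induced graph $G[U]$ has minimum degree at least $|U|/2$.

**Lemma 2.3.** *Let $m\ge10$ and $1\le j\le n^3$. Suppose that $G$ has a dense set $U$ with $|U|\ge m/2$, and at least $20j/m^2+5L$ isolated vertices. Then exactly $j$ new triangles can be created by adding $O(\sqrt j+j/m)$ edges between $U$ and the isolated vertices.*

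*Proof.* Let $j'$ be the number of triangles still needed. While $j'\ge e(G[U])$, join an isolated vertex to all of $U$. This uses at most $16j/m^2$ vertices and $8j/m$ edges.

Deleting a vertex of minimum degree does not decrease edge density. So $U$ can be ordered in such a way that, for each $r$, its first $r$ vertices span at least $r(r-1)/4$ edges. Join an isolated vertex to the longest initial segment that spans at most $j'$ edges. This uses at most $2\sqrt{j'}+1$ edges and leaves at most $2\sqrt{j'}$ triangles to create, which is at most $j'/2$ if $j'\ge16$.

Repeat until $j'<16$. Then create the last triangles singly, each by joining an isolated vertex to the ends of an edge in $U$. These steps use $O(\sqrt j)$ edges and at most $\log_2j+16\le5L$ vertices. ∎

Let $\mathcal B$ be a family of graphs satisfying these hypotheses for the same $m$ and $j$, and let $\mathcal B'$ be the family of resulting graphs. Adding at most $f$ edges reduces the probability of a graph by a factor of at most $n^{2f}$, and can be undone in at most $n^{2f}$ ways. Hence there is an absolute constant $C_1\ge1$ such that
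$$\mathbb P(\mathcal B)\le\mathrm e^{\varphi(j)}\mathbb P(\mathcal B'),\qquad\varphi(j)=C_1L(\sqrt j+j/m).\tag{2.4}$$

## 3 Positivity of the parameters: the case of small clumps

For $k\ge1$, let $a_k=\sum\rho^{e(F)}$, summed over all clusters $F$ with $k$ triangles. Let $a_0=\binom n2\rho$ be the corresponding sum over single edges.

**Theorem 3.1.** *For $1\le k\le n^{0.09}$,*
$$\lambda_k=\big(1+O(k^5L^3n^{-1/2})\big)a_k.$$
*In particular, $\lambda_k>0$.*

*Proof.* **Truncation.** We have $\Phi=(1+\rho)^{-\binom n2}\sum_G\rho^{e(G)}z^{t(G)}$. Regard $\rho$ temporarily as a complex variable. For $|\rho|\le4c/n$ and $|z|\le1$, Lemma 2.1 and the bound $|\mu_H|\le2^{e(H)}$ verify (2.3). So $\Phi$ is a product of $n$ analytic factors, each within $1/2$ of $1$. It therefore has an analytic logarithm bounded by $n$, and $|\lambda_k(\rho)|\le n$ on this disc.

Put $M=\lceil10kL\rceil$. At the true value of $\rho$, the Taylor terms of $\lambda_k$ of degree greater than $M$ contribute at most $n2^{-M}$. Taking $k$ triangles on a common edge shows that $a_k\ge\rho^{2k+1}\ge n^{-4k}$. So these terms contribute at most $a_k/n$.

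The remaining terms are
$$\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{G_1,\dots,G_r}\rho^{e(G_1)+\dots+e(G_r)},\tag{3.1}$$
where the $G_i$ are non-empty, $\sum t(G_i)=k$ and $\sum e(G_i)\le M$.

We may restrict (3.1) to tuples whose union is a cluster. To see this, give each edge its own variable. The coefficient of a monomial with support $H$ is unchanged if the variables outside $H$ are set to zero. The sum over $G\subseteq H$ then factorises over the pieces of $H$, so its logarithm contains no monomial that involves two pieces.

List the pieces of $G_1,\dots,G_r$ in order as $F_1,\dots,F_g$. The terms with $g=1$ sum to $a_k$. Each list arises from at most $2^g$ tuples.

**Overlaps.** We claim that
$$D:=\sum_iv(F_i)-v\Big(\bigcup_iF_i\Big)\ge\tfrac32(g-1).$$
Merge the $F_i$ into groups, keeping track of the sum of the groups' vertex counts. If two groups share an edge, merging them lowers this sum by at least $2$. Otherwise, because the union is a cluster, some triangle has its edges in two or three different groups. Merging those groups lowers the sum by at least $2$ or $3$, respectively. The claim follows.

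Now fix the isomorphism types of the $F_i$, and place them independently and uniformly in $K_n$. They have at most $2M$ vertices in total. Given the earlier choices, each vertex lands on an occupied vertex with probability at most $4M/n$. Hence the probability that $D\ge\frac32(g-1)$ is at most $(8M^2/n)^{3(g-1)/2}$. The terms with $g$ pieces thus contribute at most
$$2^g(8M^2/n)^{3(g-1)/2}\sum_{\substack{j_1+\dots+j_g=k\\ j_i\ge0}}a_{j_1}\cdots a_{j_g}\tag{3.2}$$
in absolute value.

**Gluing.** We next show that
$$a_ia_j\le Ckn\,a_{i+j}\qquad(i,j\ge0,\ i+j\le k).\tag{3.3}$$
This is clear if $i=0$ or $j=0$. Otherwise, take clusters with $i$ and $j$ triangles, designate an end edge in each, and place them at random. With probability at least $n^{-2}$, the designated edges coincide and no other vertex is shared. The union is then a cluster with exactly $i+j$ triangles, and one edge has been counted twice.

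Given the union and the shared edge, the two clusters are determined up to order: they are the two classes of triangles connected through the other edges. So each union arises at most $6k$ times. This gives $n^{-2}a_ia_j\le6k\rho\,a_{i+j}$, which proves (3.3).

The sum in (3.2) has at most $(k+1)^{g-1}$ terms. By (3.3), the expression (3.2) is at most $(Ck^2M^3n^{-1/2})^{g-1}a_k$. Summing over $g\ge2$ completes the proof. ∎

## 4 The random graph given its triangle count

### 4.1 Typical structure

Call $k$ *large* if $n^{0.06}\le k\le(1-\varepsilon)N$. Write $m=(6k)^{1/3}$, so that $m\ge n^{0.02}$ and $\psi(k)=m^2/2$.

A *nucleus* is a set of between $0.9m$ and $1.1m$ vertices that induces a graph with minimum degree at least $0.8m$ and with at least $0.9k$ triangles. A nucleus is dense, and the graph it induces is connected and covered. A vertex is *light* if its degree is at most $\delta m$, where $\delta=10^{-6}/C_1$.

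A graph with $k$ triangles is *tame* if it has a nucleus, at most $nL+m^2L^2$ edges, at most $mL^4$ vertices that are not light, and at least $\varepsilon n/5$ light vertices.

**Lemma 4.1.** *For $n^{0.06}\le k\le N$, we have $\mathbb P(W\ge k)\le n^{-(1-o(1))\psi(k)}$. For large $k$, we have $w_k\ge n^{-(1+O(1/L))\psi(k)}$ and*
$$\mathbb P(\mathscr G\text{ is not tame}\mid W=k)=O(\mathrm e^{-m}).$$

*Proof.* For the lower bound, take a largest clique with at most $k$ triangles and complete it by Lemma 2.3. This gives a graph $H$ with exactly $k$ triangles, $O(m)$ vertices and $m^2/2+O(m)$ edges. Require that $H$ is present, that no other edge meets $V(H)$, and that the rest of the graph is triangle-free. This has probability at least $p^{e(H)}\mathrm e^{-O(m)}w_0$.

Let $V_1$ be the set of vertices of degree at least $d=m/L^3$. Outside an event of probability $O(\mathrm e^{-m^2L^2/200})$,
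$$e(\mathscr G^\circ)\le m^2L^2,\qquad e(\mathscr G)\le nL+m^2L^2,\qquad|V_1|\le mL^4.\tag{4.1}$$
The first bound follows from (2.2), and the second is a binomial tail bound. For the third, the probability that some set of $v=\lceil mL^4\rceil$ vertices meets at least $vd/2$ edges is at most $n^v(2\mathrm ec/d)^{vd/2}$.

Also, for $1/2\le\gamma\le2$, the probability that some set of at most $2mL^4$ vertices spans at least $\gamma\psi(k)$ edges is at most
$$n^{2mL^4}(CL^8p)^{\gamma\psi(k)}=n^{-(\gamma-O(L^{-1}\log L))\psi(k)}.\tag{4.2}$$

Under (4.1), at most $d\,e(\mathscr G^\circ)=o(k)$ triangles have a vertex outside $V_1$. If $W\ge k$, then (2.1) shows that $V_1$ spans at least $(1-o(1))\psi(k)$ edges. The tail bound follows from (4.2).

Now condition on $W=k$, and take $\gamma=1+L^{-1/2}$. By the lower bound on $w_k$, the exceptional events in (4.1) and (4.2) have conditional probability $O(\mathrm e^{-m})$. Outside them, $\mathscr G[V_1]$ has $(1-o(1))m^3/6$ triangles and $m_1^2/2$ edges, where $m_1=(1+o(1))m$. For this graph the middle expression in (2.1) equals
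$$m_1\sum_xd_x\min\{d_x/m_1,\ m_1/d_x\}.$$
Hence all but $o(m^2)$ of its degree sum comes from vertices of degree $(1+o(1))m$. There are $(1+o(1))m$ such vertices, and they span $(1-o(1))m^2/2$ edges. Discarding $o(m)$ of them leaves a nucleus.

Every vertex outside $V_1$ is light, which gives enough light vertices if $2mL^4\le n$. Otherwise (4.2) applies to the whole vertex set. Then only $o(m^2)$ edges are not inside the nucleus, so all but $o(m)$ vertices outside it are light. Since $m\le(1-\varepsilon/3)n$, the graph is tame. ∎

**Lemma 4.2.** *Let $k$ be large. Given $W=k$, with probability at least $1-\mathrm e^{-n^{0.01}}$ the graph is* typical*, meaning that it is tame and has the following properties.*

1. *It has at least $n/L^3$ isolated vertices.*
2. *If $m\le n^{0.9}$, at most $m^{0.93}$ light vertices lie in triangles.*
3. *If $m\le n^{0.9}$, at most $mL^5$ vertices lie in, or are adjacent to, a triangle.*

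*Proof.* We compare a tame graph $G$ with the graph obtained by isolating some of its light vertices. Let $s\ge L^3$. Call $S=\{x_1<\dots<x_s\}$ *admissible* if its vertices are light and their degrees lie in one interval $[d,2d)$, with $d\in\{1,2,4,\dots\}$. There are at most $2L$ such intervals. Let $d_i$ count the neighbours of $x_i$ outside $\{x_1,\dots,x_{i-1}\}$, and put
$$h=\sum_id_i,\qquad\kappa=10^{-4},\qquad X=\prod_i(\mathrm e^2d_i^{\kappa})^{d_i},$$
with $0^0=1$.

Deleting the $h$ edges at $S$ gives a graph $G'$ with $k-j$ triangles, where $j\le\sum d_i^2\le s\delta^2m^2$. This graph retains the dense set formed by the nucleus, and has at least $s\ge20j/m^2+5L$ isolated vertices. By (2.4), the graphs $G'$ that arise with a given $j$ have total probability at most $\mathrm e^{\varphi(j)}w_k$.

We claim that $\mathrm e^{\varphi(j)}\le X$. Since $j\le4sd^2$ and $h\ge sd/2$, we have $C_1L\sqrt j\le4C_1Lh/\sqrt s\le h$. Next, $L\le50\log m$ and $d_i\le\delta m$. Distinguishing $d_i\ge\sqrt m$ from $d_i<\sqrt m$ gives
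$$C_1Ld_i^2/m\le\kappa d_i\log d_i+d_i.$$
This proves the claim.

Let $\mathscr G_S$ be the set of random edges that meet $S$. It is empty with probability at least $\mathrm e^{-2cs}$. Also, $j$ takes at most $n^3$ values. So for any collection $\mathcal P$ of pairs $(G,S)$, with $G$ tame and $S$ admissible,
$$\sum_{(G,S)\in\mathcal P}\mathbb P(G)\le n^3\mathrm e^{2cs}w_k\max_{G'}\sum_{S\subseteq I(G')}\mathbb E\big[X\mathbf 1\{(G'\cup\mathscr G_S,S)\in\mathcal P\}\big],\tag{4.3}$$
where $I(G')$ is the set of isolated vertices. In this expectation the $d_i$ are independent, with $\mathbb P(d_i=r)\le c^r/r!$. Consequently,
$$\mathbb E[2^hX]\le\mathrm e^{Cs},\qquad\mathbb E[X^{5000}]\le\mathrm e^{Cs}.\tag{4.4}$$

*Property 1.* Take $s=\lceil n/L^3\rceil$. Let $\mathcal P$ consist of the pairs in which $G$ has fewer than $s$ isolated vertices. Some degree interval of such a graph contains at least $\varepsilon n/(12L)$ light vertices, so the graph has at least $L^s$ admissible sets.

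On the event in (4.3), $|I(G')|\le2s+h$, so the indicator is at most $2^{2s+h-|I(G')|}$. By (4.4), the sum over $S$ is at most $\mathrm e^{Cs}$. The graphs in question therefore have probability at most $n^3\mathrm e^{Cs}L^{-s}w_k\le\mathrm e^{-s}w_k$.

*Property 2.* Take $s=\lceil m^{0.92}\rceil$. Let $\mathcal P$ consist of the pairs in which every vertex of $S$ lies in a triangle. A tame graph that violates property 2 occurs in such a pair. We may assume that $e(G')\le nL+m^2L^2$.

Cover $S$ by triangles of $G'\cup\mathscr G_S$, each time choosing a triangle through the first uncovered vertex. Give a step the weight $p^r$ if it uses $r$ random edges not used before. The total weights of the possible steps that cover one, two and three new vertices are at most
$$(e(G')+3s)p^2+snp^3,\qquad snp^3,\qquad s^2p^3.$$
With $\zeta=m^{0.9}/n$, and because $m\le n^{0.9}$, these are at most $\zeta/3$, $\zeta^2/3$ and $\zeta^3/3$. By the union bound, the event in (4.3) has probability at most $\zeta^s$.

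Hölder's inequality, (4.4) and $\zeta^{-1/5000}\le m^{0.01}$ now bound the right side of (4.3) by
$$n^3\mathrm e^{Cs}\binom ns(\zeta m^{0.01})^sw_k\le n^3(Cm^{-0.01})^sw_k\le\mathrm e^{-s}w_k.$$

*Property 3.* By property 2 and tameness, we may assume that $v(\mathscr G^\circ)\le2mL^4$. Given $\mathscr G^\circ=H$, the other edges are conditioned on a decreasing event. Harris's inequality [10] says that increasing and decreasing events are negatively correlated under a product measure. So the number of other edges that meet $V(H)$ is stochastically dominated by a binomial variable with mean at most $2cmL^4$. It exceeds $mL^5/2$ with probability at most $\mathrm e^{-m}$. ∎

### 4.2 Estimates for coefficients

**Corollary 4.3.** *For $n^{0.07}\le k\le(1-\varepsilon)N$ and $1\le j\le k/2$,*
$$w_{k-j}\le\exp\{CL(\sqrt j+j/m)\}\,w_k.$$

*Proof.* Let $k/2\le l-i<l\le k$, with $i\le m^2$. A typical graph with $l-i$ triangles satisfies the hypotheses of Lemma 2.3 for adding $i$ triangles. Hence $w_{l-i}\le2\mathrm e^{\varphi(i)}w_l$. If $j\le m^2$, apply this once. Otherwise apply it $O(j/m^2)$ times, each at a cost of $\mathrm e^{O(Lm)}$. ∎

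Write $\Phi_{\le j}(z)=\sum_{i\le j}w_iz^i$.

**Lemma 4.4.** *(a) We have $|q_j|+|\lambda_j|\le C\mathrm e^{-j^{2/3}}$ for all $j\ge1$.*

*(b) Fix $\theta\in(0,1)$. For $n^{0.07}\le j\le N$, define $r$ by $r^j=n^{(1-\theta)\psi(j)}$. Then, for all $i\ge1$, the coefficients of $z^i$ in $1/\Phi_{\le j}$ and $\log\Phi_{\le j}$ are $O(r^{-i})$. In particular, $|q_j|\le n^{-(1-o(1))\psi(j)}$.*

*Proof.* Suppose that $j$ is sufficiently large, and that $r-1\ge0$ and $\sum_{i\le j}w_i(r^i-1)$ are sufficiently small. Then $\Phi_{\le j}$ is uniformly close to $\mathrm e^{\nu(z-1)}$ on $|z|\le r$. Its reciprocal and its logarithm are bounded there, so Cauchy's estimate applies. Their coefficients up to degree $j$ agree with those of $1/\Phi$ and $\log\Phi$.

For (a), take $r^j=\mathrm e^{j^{2/3}}$, so that $r^i\le\mathrm e^{i^{2/3}}$ for $i\le j$. By (2.2) and dominated convergence, the sum tends to zero as $j\to\infty$, uniformly in $n$. For bounded $j$, apply Cauchy's estimate to $1/\Phi$ and $\log\Phi$ on the unit circle.

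For (b), if $i\le n^{0.06}$, then $\log r^i=o(\psi(i))$ uniformly, and (2.2) applies. If $n^{0.06}<i\le j$, then Lemma 4.1 gives $w_ir^i\le n^{-\theta\psi(i)/2}$. So the sum again tends to zero. ∎

From now on, let $J=\lceil L^{12}\rceil$.

**Lemma 4.5.** *Suppose that $0\le u_j\le Cj\mathrm e^{-j^{2/3}}$ for $j>J$, and that $u_j\le n^{-(1-o(1))\psi(j)}$ for $n^{0.08}\le j\le N$. Then, for $n^{0.09}/2\le k\le(1-\varepsilon)N$,*
$$\sum_{J<j\le k/2}u_jw_{k-j}\le\mathrm e^{-L^7}w_k.$$

*Proof.* For $J<j\le k/L^4$, the exponent in Corollary 4.3 is at most $j^{2/3}/2$. These terms sum to at most $\mathrm e^{-L^8/3}w_k$.

For $k/L^4<j\le\beta k$, with $\beta>0$ a sufficiently small constant, that exponent is at most $L\psi(j)/2$. Each such term is at most $n^{-\psi(j)/3}w_k$.

For $\beta k<j\le k/2$, concavity gives $\psi(j)+\psi(k-j)\ge(1+\beta')\psi(k)$ for a constant $\beta'>0$. By Lemma 4.1, each such term is at most $n^{-\beta'\psi(k)/2}w_k$. ∎

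## 5 Positivity of the parameters: extension to large clumps

**Theorem 5.1.** *Fix $c>0$ and $\varepsilon\in(0,1)$, and let $W$ count the triangles in $\mathscr G(n,c/n)$. For all sufficiently large $n$,*
$$\lambda_k>0\qquad\text{for every }1\le k\le(1-\varepsilon)\binom n3.$$

*Proof.* By Theorem 3.1, we may assume that $k\ge n^{0.09}$. Put $j_*=\lfloor k/2\rfloor$. The square of $\Phi-\Phi_{\le j_*}$ is divisible by $z^{k+1}$. Therefore
$$\lambda_k=[z^k]\log\Phi_{\le j_*}+\sum_{j<k/2}q_jw_{k-j},$$
where $[z^k]$ extracts the coefficient of $z^k$.

Lemma 4.4(b), with $\theta=0.1$, bounds the first term by $Cn^{-1.8\psi(j_*)}\le n^{-1.1\psi(k)}$. Lemmas 4.1 and 4.5 then give
$$\lambda_k=\sum_{j=0}^Jq_jw_{k-j}+O(\mathrm e^{-L^7}w_k).\tag{5.1}$$
It remains to control the cancellation in this sum. We distinguish two cases according to the size of $m=(6k)^{1/3}$.

### 5.1 The case $m\le n^{0.9}$

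**Exposing the large component.** An *anchor* is a graph $A$ with the following properties:

- $A^\circ$ is connected, and every edge of $A$ meets $B=V(A^\circ)$;
- $k/2<t(A)\le k$ and $v(A)\le mL^5$;
- $B$ contains a dense set of size at least $m/2$.

Let $\mathcal E_A$ be the event that the edges of $\mathscr G$ meeting $B$ are exactly those of $A$, and that no edge joins two vertices outside $B$ with a common neighbour in $B$. On this event, $A^\circ$ is a component of $\mathscr G^\circ$.

Let $\Gamma_A$ consist of the pairs outside $B$ with no common neighbour in $B$. Given $\mathcal E_A$, the variable $W-t(A)$ has generating function $\Phi_{\Gamma_A}$. In particular, it is stochastically dominated by the unconditioned triangle count. The events $\mathcal E_A\cap\{W\le k\}$ are disjoint, and every typical graph with between $k-J$ and $k$ triangles belongs to one of them. Put
$$\beta_l=\sum_{A:\,t(A)=l}\mathbb P(\mathcal E_A),\qquad b_l=\mathbb P(W=l,\ \mathscr G^\circ\text{ is connected}).$$
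Then $w_0\beta_l\le b_l\le w_l$.

Let $l\in[k-J,k]$ and $1\le i\le J$. Given $\mathcal E_A$, with probability at least $w_0/2$ there are no further triangles and there are at least $6L$ isolated vertices. Here we use that the number of isolated vertices outside $V(A)$ is of order $n$ with probability $1-o(1)$. The completion in Lemma 2.3 preserves the connectedness of $G^\circ$, so (2.4) gives
$$\beta_{l-i}\le C\mathrm e^{\varphi(i)}b_l.\tag{5.2}$$

By Lemma 4.2, $w_l\le2\sum_{i\ge0}\beta_{l-i}\mathbb P(W\ge i)$. Lemma 4.5 shows that the terms with $i>J$ contribute $o(w_l)$. For the other terms, use (5.2), (2.2) and $\sup_i(CL\sqrt i-i^{2/3})=O(L^4)$. This yields
$$w_l\le\mathrm e^{O(L^4)}b_l.\tag{5.3}$$
Thus the graphs that are not typical contribute only $o(b_l)$ to $b_l$. In particular,
$$w_0\beta_l\le b_l\le2\beta_l\qquad(k-J\le l\le k).\tag{5.4}$$

**Ratios of the $b_l$.** For $0\le i\le J$, define
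$$\omega(i)=\max\{b_{l-i}/b_l:\ k-J\le l-i\le l\le k\}.$$
Then $\omega(0)=1$, and $\omega(i+i')\le\omega(i)\omega(i')$ when $i+i'\le J$. By (5.2) and (5.4),
$$\omega(i)\le n^{C\sqrt i}.\tag{5.5}$$

For bounded $i$ we need more. Write $\xi(F)=e(F)-v(F)+1$ for the dimension of the cycle space of a connected graph $F$. We claim that, for each fixed cluster $F$,
$$\omega(t(F))\le n^{\xi(F)}m^{-1.06}.\tag{5.6}$$

Take a typical graph $G$ with $l-t(F)$ triangles and with $G^\circ$ connected. Identify an end edge of $F$ with an edge of the nucleus, and place the other $v(F)-2$ vertices on isolated vertices. There are at least $\frac14m^2(n/2L^3)^{v(F)-2}$ choices. Each gives a graph counted by $b_l$, with probability $\rho^{e(F)-1}\mathbb P(G)$.

To reverse the operation, first choose one of the newly attached vertices. It has bounded degree and lies in a triangle, so there are $O(m^{0.93})$ choices by property 2 of Lemma 4.2. Deleting the two vertices of an end edge leaves $F$ connected. Since all the newly attached vertices have bounded degree, the rest of the copy is then determined up to $O(1)$ choices. Hence
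$$b_{l-t(F)}\,m^2(n/L^3)^{v(F)-2}\rho^{e(F)-1}\le Cm^{0.93}b_l,$$
which proves (5.6).

**Comparing $\Phi_{\Gamma_A}$ with $\Phi$.** Give $\mathbb R[z]/(z^{J+1})$ the algebra norm
$$\Big\|\sum_if_iz^i\Big\|=\sum_i|f_i|\,\omega(i).$$
Then $\|\mu_H\|\le2^{e(H)}\max_{H'\subseteq H}\|z^{t(H')}\|$. We verify (2.3) by splitting the sum according to $h=e(H)$. Let $h_1$ be a sufficiently large constant.

- Suppose that $h\le h_1$. The maximal clusters of any $H'\subseteq H$ are edge-disjoint, so their cycle-space dimensions sum to at most $\xi(H)$. By (5.6) and submultiplicativity, $\|z^{t(H')}\|\le n^{\xi(H)}m^{-1.06}$. This also holds when $t(H')=0$, because $m^{1.06}\le n$. Each isomorphism type has $O(n^{v(H)-1})$ copies through a given vertex. These graphs therefore contribute $O(m^{-1.06})$.
- Suppose that $h_1<h\le n^{0.1}$. By (2.1) and (5.5), $\|z^{t(H')}\|\le n^{Ch^{3/4}}\le n^{0.04h}$. By Lemma 2.1(a), these graphs contribute $O(n^{-2})$.
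- Suppose that $h>n^{0.1}$. Then $\|z^{t(H')}\|\le n^{C\sqrt J}\le2^h$. By Lemma 2.1(b), these graphs contribute $O(n^{-2})$.

So Lemma 2.2 applies with $\eta=O(m^{-1.06})$. The graphs $\Gamma_A$ and $K_n$ coincide once the at most $mL^5$ vertices of $A$ are deleted. Therefore
$$\|\Phi_{\Gamma_A}/\Phi-1\|=O(L^5m^{-0.06}).\tag{5.7}$$

**Conclusion of this case.** Decompose each $w_{k-j}$ in (5.1) according to the anchor. By Lemma 4.2 and Corollary 4.3, graphs with no anchor contribute $O(\mathrm e^{-L^7}w_k)$. The same bound holds for anchors with $t(A)=k-i$ and $i>J$: apply Lemma 4.5 with
$$u_i=\sum_{j\le J}|q_j|\,\mathbb P(W\ge i-j),$$
whose hypotheses follow from (2.2) and Lemmas 4.1 and 4.4. Hence
$$\lambda_k=\sum_{i=0}^J\ \sum_{A:\,t(A)=k-i}\mathbb P(\mathcal E_A)\,[z^i]\frac{\Phi_{\Gamma_A}}\Phi+O(\mathrm e^{-L^7}w_k).$$
We have $\beta_{k-i}\le\omega(i)b_k/w_0$. By (5.7), the double sum is $\beta_k+O(JL^5m^{-0.06}b_k)$. Now (5.3) and (5.4) give $\lambda_k\ge b_k/3>0$.

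### 5.2 The case $m>n^{0.9}$

**A binomial component of $W$.** The *3-core* of a graph is its largest subgraph of minimum degree at least $3$. An *ear* is a vertex with exactly two neighbours, which are joined by an edge of the 3-core. Let $S$ be the set of vertices of $\mathscr G$ that are isolated or are ears. Let $\mathcal F$ record $S$ and the graph $\mathscr G-S$.

Changing a vertex of $S$ from isolated to an ear, or conversely, changes neither the 3-core nor $S$. So, given $\mathcal F$, the vertices of $S$ are ears independently, each with odds $\alpha=h\rho^2$, where $h$ is the number of edges in the 3-core. Therefore, given $\mathcal F$,
$$W=t(\mathscr G-S)+\mathrm{Bin}\big(s,\alpha/(1+\alpha)\big),\qquad s=|S|.$$

Call $\mathcal F$ *good* if $s\ge n/L^3$ and $h\ge m^2/4$. In that case $n^{-0.2}/C\le\alpha\le C$. Every typical graph with between $k-J$ and $k$ triangles has good $\mathcal F$, since passing from the nucleus to its 3-core removes at most two edges per vertex. By Lemma 4.2 and Corollary 4.3, the other values of $\mathcal F$ contribute $o(w_k)$ to each $w_{k-j}$, uniformly in $j\le J$.

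Fix a good $\mathcal F$. Write $B(i)$ for the binomial point probabilities, and put $\ell=k-t(\mathscr G-S)$. Its contribution to the sum in (5.1) is
$$\mathbb P(\mathcal F)\sum_{j\le J}q_jB(\ell-j),$$
so we may assume that $\ell\ge0$. For $1\le i\le s$, let
$$\tau_i=\frac{B(i-1)}{B(i)}=\frac i{\alpha(s-i+1)},$$
and put $\tau_i=0$ for $i\le0$. The sequence is non-decreasing, and $\tau_s>2$. If $1\le i\le s$ and $\tau_{i-1}\le2$, then $s-i+2\ge s/C$, and so
$$\tau_i-\tau_{i-1}=\frac{s+1}{\alpha(s-i+1)(s-i+2)}\le n^{-0.7}.\tag{5.8}$$
Let $i_1$ be the first index with $\tau_{i_1}>1+2J^{-2}$.

**The case $\ell<i_1$.** Put $\tau=\min\{\tau_\ell,1\}$. By (5.8), for $j\le J$,
$$B(\ell-j)=B(\ell)\,\tau_\ell\cdots\tau_{\ell-j+1}=B(\ell)\big(\tau^j+O(1/J)\big).$$
Lemma 4.4(a) and $0<\Phi(\tau)\le1$ give
$$\sum_{j\le J}q_jB(\ell-j)=B(\ell)\Big(\frac1{\Phi(\tau)}+o(1)\Big)\ge\tfrac12B(\ell).\tag{5.9}$$

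**The case $\ell\ge i_1$.** Put $I=\lfloor n^{0.1}\rfloor$. By (5.8), $\tau_i\ge1+J^{-2}$ for $i_1-2I\le i\le s$. Hence, for $j\le J$,
$$B(\ell-j)\le(1+J^{-2})^{-I}B(\ell-j-I).$$
By Corollary 4.3, the total contribution of these values of $\mathcal F$ to $w_{k-j}$ is at most
$$(1+J^{-2})^{-I}w_{k-j-I}\le\exp\{-I/(2J^2)+CL\sqrt I\}\,w_k=o(w_k).$$

In particular, the good $\mathcal F$ with $\ell<i_1$ account for $(1-o(1))w_k$ of $w_k$. Since $\sum|q_j|=O(1)$, equations (5.1) and (5.9) give $\lambda_k\ge w_k/3>0$. This completes the proof of Theorem 5.1. ∎

## 6 The optimal rate and further results

### 6.1 The best compound Poisson approximation

**Theorem 6.1.** *Fix $0<c\le c'$.*

*(a) Let $W$ count the triangles in any stochastic block model with simple edges whose edge probabilities all lie in $[c/n,c'/n]$. Then*
$$\Delta_n\ge n^{-(1/2+o(1))n^2}.$$

*(b) If the model is $\mathscr G(n,c/n)$, then*
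$$\Delta_n=n^{-(1/2+o(1))n^2}.$$

*Proof.* (a) Let $CP(\boldsymbol\lambda')$ have point probabilities $u_k$ and be at distance $\Delta$ from $\mathcal L(W)$. The recursion $ku_k=\sum_jj\lambda'_ju_{k-j}$ gives $\lambda_1'\ge u_1$, and hence $u_{N+1}\ge u_1u_N/(N+1)$. Since $W\le N$, we have $\Delta\ge u_{N+1}$. Either $\Delta\ge\frac12\min\{w_1,w_N\}$, or both $u_1\ge w_1/2$ and $u_N\ge w_N/2$. In each case,
$$\Delta\ge\frac{w_1w_N}{4(N+1)}.$$
Now $w_N\ge(c/n)^{\binom n2}$. Also $w_1\ge\mathrm e^{-O(n)}$, by considering a graph that consists of one triangle. This proves (a).

(b) Put $K=\lfloor(1-\varepsilon)N\rfloor$ and $\Lambda=\sum_{k\le K}\lambda_k$. By Theorem 5.1, there is a random variable $Y$ with law $CP(\lambda_1,\dots,\lambda_K,0,0,\dots)$. Comparing generating functions up to degree $K$ gives
$$\mathbb P(Y=k)=\frac{\mathrm e^{-\Lambda}}{w_0}\,\mathbb P(W=k),\qquad0\le k\le K.\tag{6.1}$$

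Apply Lemma 4.4(b) with $j=K$, for which $r-1\ge1/n$. Evaluating the series for $\log\Phi_{\le K}$ at $z=1$ gives
$$\log\mathbb P(W\le K)=\log w_0+\Lambda+O\big(n^{1-(1-\theta)\psi(K)}\big).$$
By (6.1) and Lemma 4.1,
$$d_{TV}(\mathcal L(W),\mathcal L(Y))\le\mathbb P(W>K)+\big|1-\mathrm e^{-\Lambda}/w_0\big|\le n^{-(1-\theta-o(1))\psi(K)}.$$
Here $\psi(K)=(1+o(1))(1-\varepsilon)^{2/3}n^2/2$. Since $\theta$ and $\varepsilon$ are arbitrary, (b) follows from (a). ∎

**Remark 6.2.** For triangles in $\mathscr G(n,c/n)$, the approximating law in [6] is Poisson, and its error is of exact order $1/n$. Indeed, Theorem 3.1 gives $\lambda_2\sim c^5/(4n)$, whereas the expression $\lambda_2=w_2/w_0-w_1^2/(2w_0^2)$ vanishes for every Poisson law. So the improvement in Theorem 6.1 requires a change of parameters. Our parameters are defined through the law of $W$, and we do not give a method for computing them to the accuracy in (1.1).

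**Remark 6.3.** The range in Theorem 5.1 is asymptotically the largest possible. For $n\ge4$, no graph has exactly $N-1$ triangles. If $\lambda_1>0$ and $\lambda_2,\dots,\lambda_{N-1}\ge0$, then $w_{N-1}$ would be positive. Hence, for large $n$, some $\lambda_k$ with $k<N$ is negative.

**Remark 6.4.** In the multigraph example of [6, Remark 2.2], each pair carries two edges with probability $p$ and none otherwise, so the triangle count is $8W$. Since $8Y$ is compound Poisson, the upper bound in Theorem 6.1(b) also holds for that model when $p=c/n$.

### 6.2 A block model with only polynomial accuracy

**Theorem 6.5.** *Consider the block model with class probabilities $(0.9,0.1)$, in which two vertices of the first class are joined with probability $p=c/n$ and no other pairs are joined. If the constant $c$ is sufficiently large, then there is $\gamma>0$ such that, for all large $n$, the triangle count satisfies*
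$$\Delta_n\ge\gamma n^{-2}(\log n)^{-8}.$$

*Proof.* Define $\Phi$ and $\lambda_k$ as before, now for this model. Let $f=0.9$, and let $n_1\sim\mathrm{Bin}(n,f)$ be the size of the first class. Write $k_1,k_2,k_3$ for the first three factorial cumulants of $W$ given $n_1$, and $\kappa_3$ for the ordinary third cumulant. Then
$$(\log\Phi)'''(1)=\mathbb Ek_3+3\operatorname{Cov}(k_1,k_2)+\kappa_3(k_1),$$
where
$$k_1=\binom{n_1}3p^3,\qquad k_2=12\binom{n_1}4(p^5-p^6)-\binom{n_1}3p^6.$$

Only triples of triangles that are connected through shared edges contribute to $k_3$. Hence $|k_3|\le C(n^5p^7+n^4p^6)$, with $C$ absolute. For $c\ge1$, the first two terms on the right are therefore at most $(C'c^8+o(1))n^{-2}$ in total, with $C'$ absolute.

For the third term, put $g(x)=c^3x^3/6$. Expanding the polynomial $k_1$ about $n_1/n=f$ gives
$$n^2\kappa_3(k_1)\to g'(f)^3f(1-f)(1-2f)+3g'(f)^2g''(f)f^2(1-f)^2=\frac{c^9f^7}8(1-f)(7-8f).$$
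This is negative for $f=0.9$. Thus, for $c$ sufficiently large, there is $\gamma_0>0$ such that
$$\sum_kk(k-1)(k-2)\lambda_k=(\log\Phi)'''(1)\le-\gamma_0n^{-2}.\tag{6.2}$$

The count $W$ satisfies (2.2) and converges to $Po(f^3c^3/6)$, so the proof of Lemma 4.4(a) applies. The terms with $k>L^2$ in (6.2) consequently sum to $o(n^{-2})$.

Suppose that a compound Poisson law is at a small distance $\Delta$ from $\mathcal L(W)$. The two generating functions differ by at most $2\Delta$ on the unit disc, where $\Phi$ is bounded away from zero. Their logarithms differ there by $O(\Delta)$, so Cauchy's estimate gives $\lambda_k\ge-C\Delta$ for every $k$. The left side of (6.2) is then at least $-CL^8\Delta-o(n^{-2})$, and the result follows. ∎

## References

[1] A. D. Barbour, L. Holst and S. Janson. *Poisson Approximation.* Oxford University Press, 1992.

[2] V. Čekanavičius and S. Y. Novak. Compound Poisson approximation. *Probab. Surv.* 19 (2022), 271–350.

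[3] S. Chakraborty, R. van der Hofstad and F. den Hollander. Sparse random graphs with many triangles. arXiv:2112.06526.

[4] J. Chover, P. Ney and S. Wainger. Functions of probability measures. *J. Analyse Math.* 26 (1973), 255–302.

[5] M. Coulson, R. E. Gaunt and G. Reinert. Poisson approximation of subgraph counts in stochastic block models and a graphon model. arXiv:1509.07754.

[6] M. Coulson, R. E. Gaunt and G. Reinert. Compound Poisson approximation of subgraph counts in stochastic block models with multiple edges. arXiv:1710.06341.

[7] R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2* 177 (1996), 59–81.

[8] S. Ganguly, E. Hiesmayr and K. Nam. Upper tail behavior of the number of triangles in random graphs with constant average degree. arXiv:2202.06916.

[9] M. Harel, F. Mousset and W. Samotij. Upper tails via high moments and entropic stability. *Duke Math. J.* 171 (2022), 2089–2192.

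[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960), 13–20.

[11] P. Keevash. Shadows and intersections: stability and new proofs. *Adv. Math.* 218 (2008), 1685–1703.

[12] J. Lintott, W. Perkins and C. Yap. Local large deviations for triangles in sparse random graphs. arXiv:2609.21890.

[13] F. Mousset, A. Noever, K. Panagiotou and W. Samotij. On the probability of nonexistence in binomial subsets. *Ann. Probab.* 48 (2020), 493–525.

[14] D. Stark. Compound Poisson approximations of subgraph counts in random graphs. *Random Structures Algorithms* 18 (2001), 39–60.

[15] D. Stark and N. Wormald. The probability of nonexistence of a subgraph in a moderately sparse random graph. arXiv:1608.05193.
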